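# Controlling Moments with Kernel Stein Discrepancies without Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanagawa, Barp, Gretton and Mackey constructed kernel Stein discrepancies (KSDs) that characterize $q$-Wasserstein convergence to a dissipative target whose drift grows at most linearly. We remove both assumptions. We first find the necessary and sufficient condition under which their kernels succeed. We then give a closed-form KSD that characterizes $q$-Wasserstein convergence for every positive continuous density on $\mathbb R^d$ that is $O(|x|^{-d-q}\log^{-2}|x|)$. More generally, one construction serves all densities below any given envelope with a finite $q$th moment. It evaluates the unnormalized density twice per sample point and uses no derivatives of it. The envelope condition is necessary for any construction that inspects the density on bounded sets, and one evaluation point never suffices. For smooth, rapidly decaying targets, the new KSD bounds moment errors linearly.

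## 1 Introduction

Suppose that we wish to integrate a function of polynomial growth against a distribution $P$ on $\mathbb R^d$ whose density is known up to a constant. A sampler returns an approximation $Q$, and we must judge its quality. Stein discrepancies (Gorham and Mackey, 2015) do so by testing $Q$ against functions known to have mean zero under $P$. When these functions form the unit ball of a reproducing kernel Hilbert space (RKHS), the result is a kernel Stein discrepancy, which is a finite double sum for discrete $Q$ (Chwialkowski et al., 2016; Liu et al., 2016; Oates et al., 2017).

Ideally, $\mathrm{KSD}(Q_n)\to0$ should hold exactly when $Q_n$ converges to $P$. Gorham and Mackey (2017) proved that a vanishing inverse multiquadric (IMQ) KSD implies weak convergence for distantly dissipative targets. Barp et al. (2024) obtained equivalence with weak convergence under a generalized dissipativity condition. Fisher and Oates (2022) moved the dissipativity assumption to an auxiliary density that dominates the target. Their gradient-free KSD controls weak convergence, but it is shown to vanish only under a different, weighted mode of convergence.

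The work closest to ours is that of Kanagawa, Barp, Gretton and Mackey (2022), hereafter KBGM. Their Theorem 3.1 and Corollary 3.3 give KSDs whose vanishing is equivalent to $q$-Wasserstein convergence; see Liu et al. (2026) for a recent account. They assume that a diffusion associated with $P$ is dissipative and has a drift of at most linear growth. They point out that dissipativity can be hard to verify, and they leave open the construction of a discrepancy that adapts to the target.

This article gives such a discrepancy and determines how far adaptation can go. There are three main contributions.

1. For the kernels of KBGM, we replace dissipativity by a condition that is necessary and sufficient (Theorem 3.1). For a Student target with $\nu$ degrees of freedom, this extends their equivalence from $q<\nu-4$ to the full range $q<\nu$.
2. We construct a *folded* KSD that characterizes $q$-Wasserstein convergence with no assumption on the score (Theorem 3.2). It requires only a pointwise upper bound on the density that has a finite $q$th moment.
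3. We prove that this requirement, and the use of two evaluation points, are both optimal (Theorem 3.3).

Section 2 recalls the KSD. Section 3 contains the three results and quantitative bounds for the folded KSD. Section 4 works through examples, and Section 5 concludes. Longer proofs are in the appendices.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the open ball of radius $R$ about the origin, and $w_t(x)=(1+|x|^2)^{t/2}$. Constants $c,C>0$ may change from line to line.

For $q\ge0$, let $\mathcal P_q$ be the set of probability measures that integrate $w_q$. For $P\in\mathcal P_q$, *$q$-Wasserstein convergence* $Q_n\to_qP$ means that $Q_n\to P$ weakly and $\mathbb E_{Q_n}w_q\to\mathbb E_Pw_q$. Equivalently, the measures $w_qQ_n$ are eventually finite and converge weakly to $w_qP$. For $q=0$ this is weak convergence. For $q>0$ it is convergence in the Wasserstein distance $W_q$ (Villani, 2003, Theorem 7.12).

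The space $\mathcal C_0^1$ consists of the $\mathcal C^1$ functions, scalar or vector-valued, that vanish at infinity together with their first derivatives. A kernel is *$\mathcal C_0^1$-universal* if its RKHS is a dense subspace of $\mathcal C_0^1$. The inclusion is then bounded, by the closed graph theorem. Examples are the Gaussian kernel, the IMQ kernel $(1+|x-y|^2)^{-1/2}$, and Matérn kernels of smoothness greater than one (Simon-Gabriel and Schölkopf, 2018).

## 2 Kernel Stein discrepancies

Throughout, the target $P$ has a positive continuous density $p$, and we can evaluate a function $\pi$ proportional to $p$.

**Definition 1 (Stein kernel and KSD).** A *Stein kernel* for $P$ is a Borel reproducing kernel $\kappa$ with separable RKHS $\mathcal H_\kappa$, such that $\int\sqrt{\kappa(x,x)}\,dP(x)<\infty$ and $\mathbb E_Ph=0$ for all $h\in\mathcal H_\kappa$. Its discrepancy is
$$\mathrm{KSD}(Q)=\sup\{|\mathbb E_Qh|:\ \|h\|_{\mathcal H_\kappa}\le1,\ h^-\in L^1(Q)\}.$$

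In particular, $|\mathbb E_Qh|\le\|h\|_{\mathcal H_\kappa}\mathrm{KSD}(Q)$ whenever $h$ is bounded below or $Q$-integrable. For a finite measure $\mu$ that integrates $\sqrt{\kappa(x,x)}$, put
$$\|\mu\|_\kappa=\Big\|\int\kappa(\cdot,x)\,d\mu(x)\Big\|_{\mathcal H_\kappa}=\Big(\iint\kappa\,d\mu\,d\mu\Big)^{1/2}.$$
Then $\|P\|_\kappa=0$, and $\mathrm{KSD}(Q)=\|Q\|_\kappa$ whenever the latter is defined.

**Definition 2 (Control and detection).** The KSD *controls* $q$-Wasserstein convergence if $\mathrm{KSD}(Q_n)\to0$ implies $Q_n\to_qP$, for all sequences of probability measures. It *detects* this convergence if the reverse implication holds. It *characterizes* it if both hold.

Stein kernels come from operators. Suppose that a linear operator maps a separable Hilbert space to functions, and that each point evaluation of the output is continuous in the input. Its image is then a separable RKHS whose unit ball is the image of the unit ball.

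For $p\in\mathcal C^1$ and a $\mathcal C^1$ matrix field $m$, the standard operator is
$$\mathcal T_P^mv=\frac{\operatorname{div}(pmv)}p=2\langle b,v\rangle+\sum_{i,j}m_{ij}\partial_iv_j,\qquad 2b_j=\frac1p\sum_i\partial_i(pm_{ij}).$$
Applying it to the RKHS of a matrix-valued base kernel $K$ gives the *diffusion KSD* (Gorham et al., 2019; Barp et al., 2019). The case $m=\mathrm{Id}$ is the *Langevin KSD*.

## 3 KSD and $q$-Wasserstein convergence

### High-level overview of the results

To characterize $q$-Wasserstein convergence, a Stein RKHS must contain a function that grows like $w_q$ and none that grows faster. KBGM obtain that function from a linear vector field, and Section 3.1 determines when this is possible. Section 3.2 obtains it from a change of variables, which works whatever the shape of the density. Section 3.3 proves that the resulting theorem is optimal, and Section 3.4 gives rates.

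### 3.1 The exact reach of the KBGM kernels

We begin with two facts about arbitrary Stein kernels. Fix $q\ge0$ and $P\in\mathcal P_q$. The first fact isolates the construction behind Proposition 3.1 of KBGM.

**Lemma 3.1 (Escaping mass prevents control).** *Suppose that nonnegative measures $\mu_n$ of mass at most one satisfy $\|\mu_n\|_\kappa\to0$ and $\inf_n\int_{|x|\ge n}w_q\,d\mu_n>0$. Then the KSD does not control $q$-Wasserstein convergence.*

*Proof.* Let $Q_n=\mu_n+(1-\mu_n(\mathbb R^d))P$. Then $\mathrm{KSD}(Q_n)=\|\mu_n\|_\kappa\to0$. The measures $w_qQ_n$ keep a fixed amount of mass outside $B_n$, so they cannot converge weakly. ∎

**Lemma 3.2 (The required growth).**

*(a) If the KSD controls $q$-Wasserstein convergence, then some $h\in\mathcal H_\kappa$ satisfies $\liminf_{|x|\to\infty}h(x)/w_q(x)>0$.*

*(b) If it detects $q$-Wasserstein convergence, then $\sqrt{\kappa(x,x)}\le Cw_q(x)$. The converse holds when $\kappa$ is continuous at $P\otimes P$-almost every point.*

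*Proof.* (a) Let $h_n$ be the element of least norm in the closed convex hull of $\{\kappa(\cdot,x)/w_q(x):|x|\ge n\}$. The projection theorem gives $h_n(x)/w_q(x)\ge\|h_n\|^2$ for $|x|\ge n$, so we are done if some $h_n\ne0$. Otherwise, for each $n$ there are finitely many points $|x_i|\ge n$ and convex weights $a_i$ such that $\mu_n=\sum_ia_i\delta_{x_i}/w_q(x_i)$ has $\|\mu_n\|_\kappa\le1/n$. Lemma 3.1 then rules out control.

(b) If the bound fails, choose $x_n$ with $\sqrt{\kappa(x_n,x_n)}\ge nw_q(x_n)$, and put $t_n=\kappa(x_n,x_n)^{-1/2}$. Then $(1-t_n)P+t_n\delta_{x_n}\to_qP$, while every term has KSD equal to one.

For the converse we follow Proposition 3.2 of KBGM. If $Q_n\to_qP$, then $(w_qQ_n)^{\otimes2}\to(w_qP)^{\otimes2}$ weakly. The function $\kappa/(w_q\otimes w_q)$ is bounded and almost everywhere continuous. Integrating it gives $\mathrm{KSD}(Q_n)^2\to\|P\|_\kappa^2=0$. ∎

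We now turn to the setting of KBGM. They assume the growth conditions
$$|b(x)|\le Cw_1(x),\qquad\|m(x)\|_{\rm op}\le\lambda_m(c_m+|x|^{q_m+1}),\qquad q_m\in\{0,1\}.\tag{1}$$
Their base kernels have the form
$$K(x,y)=w_{q-1-a}(x)L_0(x,y)w_{q-1-a}(y)+w_{q-2}(x)(1+\langle x,y\rangle)w_{q-2}(y)\,\mathrm{Id},\tag{2}$$
where $L_0$ is $\mathcal C_0^1$-universal and $a\ge q_m$. Their two choices are $a=q+1$ and $a=q_m$. We have set their bias parameter to one; other values do not affect the proofs.

**Theorem 3.1 (Necessary and sufficient drift condition).** *Let $q>0$, $P\in\mathcal P_q$ and $p\in\mathcal C^1$. Let $m\in\mathcal C^1$ be everywhere invertible and satisfy (1). The diffusion KSD with base kernel (2) controls $q$-Wasserstein convergence if and only if some matrix $A\in\mathbb R^{d\times d}$ satisfies*
$$\limsup_{|x|\to\infty}\frac1{|x|^2}\left\{2\langle b(x),Ax\rangle+\operatorname{tr}[m(x)A]+(q-2)\frac{\langle x,m(x)Ax\rangle}{1+|x|^2}\right\}<0.\tag{3}$$
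*If the Stein kernel is continuous, as it is for the IMQ choice of $L_0$, then (3) is also equivalent to characterization.*

The proof is in Appendix A. The theorem contains Theorem 3.1 of KBGM. Their dissipativity assumption reads $2\langle b,x\rangle+\operatorname{tr}m\le-\alpha|x|^2+O(1+|x|)$ with $\alpha>0$. It gives (3) with $A=\mathrm{Id}$ as soon as $\alpha>q_m\lambda_m|q-2|$, whereas they require $\alpha>q_m\lambda_m(q+2)$. Their bounds on $m^{-1}$ and $\operatorname{div}m$, and their Fourier condition, are not needed.

Condition (3) can fail for every choice of $m$, even when the target has exponential tails. The following is also proved in Appendix A.

**Proposition 3.1 (No diffusion matrix suffices).** *Let $\pi(x)=\sum_{j\ge1}\exp(-2^j-|x-2^je_1|^2/2)$. For every $q>0$ and every $m$ as in Theorem 3.1, the diffusion KSD with base kernel (2) fails to control $q$-Wasserstein convergence.*

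### 3.2 The folded KSD and its relation to Wasserstein convergence

The function $w_q-\mathbb E_Pw_q$ has the growth required by Lemma 3.2, but it involves an intractable constant. We replace that constant by a computable bounded function with the same mean.

**Definition 3 (Fold).** A *fold* is a $\mathcal C^1$ diffeomorphism $S:B_1\to\mathbb R^d$. Its Jacobian is $J=|\det\nabla S|$, and its *density* is $\rho=1/(J\circ S^{-1})$. We set
$$r(x)=J(x)\frac{\pi(Sx)}{\pi(x)}\quad\text{on }B_1,\qquad r(x)=0\quad\text{elsewhere}.$$
Any term multiplied by $r(x)$ is read as zero outside $B_1$.

A change of variables gives $\int\rho=\operatorname{vol}(B_1)$ and
$$\mathbb E_P[r\cdot f\circ S]=\mathbb E_Pf,\qquad f\in L^1(P).\tag{4}$$
Fix $\phi\in\mathcal C_c^\infty$ equal to one on $\overline B_3$. For a scalar function $f$ and a vector field $u$, define
$$\mathcal Ff=f-r\cdot f\circ S,\qquad\mathcal Gu=\frac{\operatorname{div}(\phi u)}\pi.$$
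Both have mean zero under $P$ when $f\in L^1(P)$ and $u\in\mathcal C^1$.

**Definition 4 (Folded KSD).** Let $q\ge0$, let $\ell\in\mathcal C^2$ be a scalar $\mathcal C_0^1$-universal kernel, and let
$$k(x,y)=w_q(x)\{1+\ell(x,y)\}w_q(y)+(1+\langle x,y\rangle)^{\lfloor q\rfloor}.$$
The *folded KSD* is defined by the operator $(f,u)\mapsto\mathcal Ff+\mathcal Gu$ on $\mathcal H_k\oplus\mathcal H_\ell^d$. Its kernel is
$$\begin{aligned}\kappa(x,y)={}&k(x,y)-r(x)k(Sx,y)-r(y)k(x,Sy)+r(x)r(y)k(Sx,Sy)\\&+\frac{\sum_i\partial_{x_i}\partial_{y_i}\{\phi(x)\ell(x,y)\phi(y)\}}{\pi(x)\pi(y)}.\end{aligned}\tag{5}$$

For $n$ sample points, (5) requires at most $2n$ values of $\pi$ and the usual $O(n^2)$ kernel evaluations. Rescaling $\pi$ only reweights the last term, and one may fix the scale by $\pi(0)=1$.

The ingredients have precedents. Identity (4) underlies transformed importance sampling (Jarzynski, 2002; Meng and Schilling, 2002). Density-ratio Stein operators are used on discrete spaces (Yang et al., 2018; Hodgkinson et al., 2020). The operator $\mathcal G$ is a localized form of the gradient-free operator of Han and Liu (2018) and Fisher and Oates (2022). Adding moment features to a kernel follows Modeste and Dombry (2024) and KBGM. Our main result concerns their combination.

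**Theorem 3.2 (KSD–Wasserstein equivalence without dissipativity).** *Let $q\ge0$, and let $S$ be a fold with density $\rho$. Let $\pi$ be positive and continuous, with*
$$\sup_x\frac{w_q(x)\pi(x)}{\rho(x)}<\infty.\tag{6}$$
*Then $P\in\mathcal P_q$, (5) is a Stein kernel for $P$, and every sequence of probability measures satisfies*
$$\mathrm{KSD}(Q_n)\to0\iff Q_n\to_qP.$$

*Proof sketch.* By (6), the function $r\cdot f\circ S$ is bounded for each $f\in\mathcal H_k$. The Stein RKHS therefore has exactly $q$-growth. The operator $\mathcal G$ forces every limit of $Q_n$ to equal $cP$ on $B_3$ for some $c$. Through (4), the operator $\mathcal F$ turns this local statement into $\mathbb E_{Q_n}f\to c\,\mathbb E_Pf$ for all $f\in\mathcal H_k$. Taking $f=1$ gives $c=1$. Appendix B has the details.

The supremum in (6) need not be known. A convenient *default fold* is
$$S(x)=\lambda(x)x,\qquad\lambda(x)=\exp\frac{|x|^2}{1-|x|^2},\qquad J(x)=\lambda(x)^d\left\{1+\frac{2|x|^2}{(1-|x|^2)^2}\right\}.\tag{7}$$
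As $|x|\uparrow1$, we have $|Sx|\sim\lambda(x)$ and $\log|Sx|\sim(1-|x|^2)^{-1}$. Hence $\rho(y)\sim1/(2|y|^d\log^2|y|)$, which gives the following.

**Corollary 3.1 (A default choice).** *With the fold (7), the folded KSD characterizes $q$-Wasserstein convergence for every positive continuous density satisfying*
$$p(x)=O\big(|x|^{-d-q}\log^{-2}|x|\big)\qquad(|x|\to\infty).\tag{8}$$

Other folds accommodate any envelope with a finite $q$th moment.

**Corollary 3.2 (Arbitrary envelopes).** *Let $\psi$ be positive and continuous with $\int w_q\psi<\infty$. There is a fold, depending only on $\psi$ and $q$, whose KSD characterizes $q$-Wasserstein convergence for every positive continuous $\pi=O(\psi)$. In particular, every $P\in\mathcal P_q$ with a positive continuous density admits such a fold.*

*Proof.* We use the following case of the theorem of Greene and Shiohama (1979). If two smooth positive functions $\rho_0,\rho$ on $\mathbb R^d$ have the same finite integral, then $(\rho\circ\Psi)|\det\nabla\Psi|=\rho_0$ for some diffeomorphism $\Psi$ of $\mathbb R^d$.

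Let $S_0$ be the fold (7), with density $\rho_0$. Choose a smooth function between $w_q\psi$ and $2w_q\psi$, and rescale it to obtain $\rho$ with $\int\rho=\operatorname{vol}(B_1)$. The fold $\Psi\circ S_0$ has density $\rho$, so (6) holds. For the last claim, take $\psi=p$. ∎

Although (5) contains no score, it belongs to the Langevin family. Set $\lambda=\infty$ outside $B_1$.

**Proposition 3.2 (The folded KSD is a Langevin KSD).** *Use the fold (7) and assume (8). Then $\mathcal Ff+\mathcal Gu=\operatorname{div}(pv)/p$, with the divergence taken in the sense of distributions, where*
$$v=\frac{U_f+\phi u}\pi,\qquad U_f(x)=-x\int_1^{\lambda(x)}(f\pi)(tx)\,t^{d-1}\,dt.$$
*These fields form a vector-valued RKHS. If $\pi\in\mathcal C^1$ and $\pi+|\nabla\pi|=O(|x|^{-d-q-2})$, they lie in $\mathcal C^1\cap L^1(P)$. The folded KSD then meets every requirement of Definition 1 of KBGM.*

The proof is in Appendix B.

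**Remark 1 (Changing the KSD only in the tails).** Let $p\in\mathcal C^1$ and $R>0$. One may instead use a diffeomorphism $S:B_{R+1}\to\mathbb R^d$ that is the identity on $B_R$, take $\phi=1$ on $B_{R+2}$, and set $\mathcal Gu=\mathcal T_P^{\rm Id}(\phi u)$. The proof of Theorem 3.2 still applies, with the test field $\varphi/\pi$ in place of $\varphi$. Since $\mathcal Ff=0$ on $B_R$, this discrepancy equals the ordinary Langevin KSD with kernel $\ell$ for every $Q$ supported in $B_R$.

### 3.3 Optimality of the construction

We next ask whether another construction could cover more targets or use fewer evaluations. Given a positive continuous envelope $\psi$, let
$$\mathcal D_q(\psi)=\Big\{\pi\in\mathcal C^\infty:\ \pi>0,\ \sup\pi/\psi<\infty,\ \int w_q\pi<\infty\Big\}.$$
Each member has a finite $q$th moment, whether or not $\psi$ does.

**Definition 5 (Query rule).** A *query rule* assigns to each $\pi\in\mathcal D_q(\psi)$ a Stein kernel $\kappa_\pi$ for the corresponding target, and to each $x$ a compact set $Z_\pi(x)\ni x$. We require the map $x\mapsto\max_{z\in Z_\pi(x)}|z|$ to be Borel. We also require
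$$\kappa_{\pi'}(x,y)=\kappa_\pi(x,y)$$
whenever $\pi'\in\mathcal D_q(\psi)$ agrees with $\pi$ on a neighbourhood of $Z_\pi(x)\cup Z_\pi(y)$. The rule is an *$N$-point rule* if each $Z_\pi(x)$ has at most $N$ elements.

A query rule may choose its evaluation points adaptively, use derivatives of any order, and integrate $\pi$ exactly over bounded regions. Langevin, diffusion and gradient-free KSDs use one point, provided that their ingredients are fixed in advance or computed from $\pi$ and its derivatives at the sample point. The folded KSD uses two.

**Theorem 3.3 (Envelope dichotomy).** *For $q\ge0$ and positive continuous $\psi$, the following are equivalent:*

*(a) $\int w_q\psi<\infty$.*

*(b) Some query rule controls $q$-Wasserstein convergence for every target in $\mathcal D_q(\psi)$.*

*(c) Some two-point rule characterizes $q$-Wasserstein convergence for every target in $\mathcal D_q(\psi)$.*

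*Moreover, whatever $\psi$ is, no one-point rule characterizes $q$-Wasserstein convergence for every target in $\mathcal D_q(\psi)$.*

*Proof sketch.* Add a distant bump to $\pi$. The Stein identity holds both before and after this change, and the kernel is unchanged at points whose queries miss the bump. The remaining points must therefore have the same embedding norm before and after. If that norm was small, the bump can be overweighted at almost no cost in KSD. Appendix C builds a single target with infinitely many such bumps.

For example, take $\psi(x)=w_{-d-q}(x)\log^{-\beta}(2+|x|)$. A rule that controls convergence over this class exists exactly when $\beta>1$.

### 3.4 Rates of convergence via a KSD bound

The fold reduces the Stein equation to a divergence equation on a ball. This yields quantitative bounds without any contraction assumption on a diffusion. Say that $\pi$ *decays rapidly to order $j$* if $\pi\in\mathcal C^j$ and its derivatives of orders $0,\dots,j$ are $O(|x|^{-N})$ for every $N$.

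**Theorem 3.4 (Folded KSD bounds).** *Use the fold (7) and a Matérn kernel $\ell$ whose RKHS is the Sobolev space $H^s(\mathbb R^d)$, where $s>d/2+1$. The following hold for all $Q\in\mathcal P_q$, with constants independent of $Q$.*

*(a) Suppose that $\pi$ decays rapidly to order $\lceil s\rceil$. If $f$ is $w_q$ or a polynomial of degree at most $q$, then*
$$|\mathbb E_Qf-\mathbb E_Pf|\le C_f\,\mathrm{KSD}(Q).$$

*(b) Suppose that $q\ge1$ and that $\pi$ decays rapidly to order one. For every $0<\gamma<1/(qs)$,*
$$W_q(P,Q)\le C_\gamma\{\mathrm{KSD}(Q)^\gamma+\mathrm{KSD}(Q)^{1/q}\}.$$

The proof is in Appendix D. The exponent in (a) is optimal, since both sides are proportional to $t$ along $Q=(1-t)P+t\delta_x$. We do not claim that the exponent in (b) is optimal.

For comparison, KBGM assume dissipativity and Wasserstein decay of a diffusion. For their Matérn KSD with $q_m=0$, they obtain the exponent $1/(1+t_0)$ for moments and $1/\{q(q+2)(1+t_0)\}$ for $W_q$. Here $t_0=d/6+s(q+5)/3$, which exceeds $2s$ for $q\ge1$.

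## 4 Illustration

### 4.1 Light-tailed targets

The density $\pi(x)=e^{-|x|^2/2}(2+\sin|x|^2)$ is within a bounded factor of a Gaussian, and its score grows at most linearly. The score vanishes on every sphere where $\cos|x|^2=1$, so (3) fails for $m=\mathrm{Id}$. The Langevin KSD with kernel (2) therefore fails to control $q$-Wasserstein convergence, for every $q>0$. Corollary 3.1 covers this target, and that of Proposition 3.1, for every $q$.

Condition (8) also holds for all positive log-concave densities, since they decay exponentially. It passes from a prior to a posterior whenever the likelihood is positive, continuous and bounded. No further analysis of the likelihood is then needed.

### 4.2 Heavy-tailed targets

Let $\pi(x)=(1+|x|^2/\nu)^{-(\nu+d)/2}$ and $m(x)=(1+|x|^2/\nu)\mathrm{Id}$. Then $2b(x)=-(\nu+d-2)x/\nu$. With $A=\mathrm{Id}$, the limit in (3) equals
$$\frac{-(\nu+d-2)+d+(q-2)}\nu=\frac{q-\nu}\nu.$$
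The IMQ-based kernel recommended by KBGM thus characterizes $q$-Wasserstein convergence for all $0<q<\nu$, that is, whenever the $q$th moment is finite.

Their equivalence theorem requires $q<\nu-4$. Their Remark 2 obtains control in a wider range with a faster-growing kernel, which loses detection by Lemma 3.2(b). The folded KSD covers all $0\le q<\nu$ with no diffusion matrix to choose.

### 4.3 Mixtures with isolated components

Score-based discrepancies are insensitive to the weights of distant components (Wenliang and Kanagawa, 2020). Consider
$$P=\tfrac12\mathcal N(0,\mathrm{Id})+\tfrac12\mathcal N(y,\mathrm{Id}),\qquad Q=t\,\mathcal N(0,\mathrm{Id})+(1-t)\mathcal N(y,\mathrm{Id}).$$
Since $\|1\|_{\mathcal H_k}\le1$, the default folded KSD is at least $|\mathbb E_Q\mathcal F1|=|1-\mathbb E_Qr|$. We have $\mathbb E_Pr=1$, and $dQ/dP\to2t$ uniformly on $B_1$ as $|y|\to\infty$. Hence
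$$\liminf_{|y|\to\infty}\mathrm{KSD}(Q)\ge|1-2t|.$$
This is a population statement. A finite sample must still reach the part of $B_1$ that $S$ maps onto the distant component.

## 5 Discussion and conclusion

A computable KSD can characterize $q$-Wasserstein convergence without dissipativity. For classes of targets defined by an envelope, the exact requirement is that the envelope have a finite $q$th moment. Two evaluation points per sample point are then necessary and sufficient.

Our results concern convergence to a fixed target. The ratio $r$ is an importance weight and can be very large when the fold matches the target poorly, especially in high dimension. We have not tracked the dependence of the constants on $d$ or tested the method numerically. Choosing a fold with good finite-sample behaviour remains open.

## Appendix A. The KBGM kernels

### A.1 Proof of Theorem 3.1: Necessary and sufficient drift condition

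The RKHS of (2) consists of the fields
$$v=w_{q-1-a}u+w_{q-2}(Ax+e),\qquad u\in\mathcal H_{L_0},\ A\in\mathbb R^{d\times d},\ e\in\mathbb R^d.$$
Let $D_A(x)$ denote the expression in braces in (3). The product rule, (1) and $a\ge q_m$ give
$$\begin{gathered}|\mathcal T_P^m(w_{q-1-a}u)|\le Cw_q(|u|+|\nabla u|),\qquad|\mathcal T_P^m(w_{q-2}e)|\le C|e|w_{q-1},\\\mathcal T_P^m(w_{q-2}Ax)=w_{q-2}D_A,\qquad|D_A|\le C\|A\|w_2.\end{gathered}\tag{9}$$
The first bound holds for every $u\in\mathcal C^1$. It follows that $\sqrt{\kappa(x,x)}\le Cw_q(x)$. Also, $|mv|\le Cw_{q+1}$ for each $v\in\mathcal H_K$.

To check the zero-mean property, take $\chi\in\mathcal C_c^\infty(B_2)$ equal to one on $B_1$. For $R\ge1$, integration by parts gives
$$\Big|\int\chi(x/R)\,\mathcal T_P^mv\,dP\Big|\le\frac CR\int_{R\le|x|\le2R}|mv|\,dP\le C\int_{|x|\ge R}w_q\,dP.$$
Letting $R\to\infty$ shows that $\kappa$ is a Stein kernel. If it is continuous, Lemma 3.2(b) gives detection.

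**Necessity.** Since $u\in\mathcal C_0^1$, (9) shows that every $h\in\mathcal H_\kappa$ has the form $w_{q-2}D_A+o(w_q)$. If the KSD controls convergence, Lemma 3.2(a) provides $A$ with $\liminf D_A/w_2>0$. Then $-A$ satisfies (3).

**Sufficiency.** Assume (3) and $\mathrm{KSD}(Q_n)\to0$. The continuous function $h=-w_{q-2}D_A$ lies in $\mathcal H_\kappa$ and satisfies $h\ge c_0w_q-C_0$ for some $c_0,C_0>0$. Thus $\mathbb E_{Q_n}h\to0$ and $\limsup_n\mathbb E_{Q_n}w_q<\infty$. Since $q>0$, the sequence is tight. This step is the coercivity argument of Gorham and Mackey (2017).

For a vector field $\varphi\in\mathcal C_c^\infty$, put $u=m^{-1}\varphi/(pw_{q-1-a})\in\mathcal C_c^1$. Then $\mathcal T_P^m(w_{q-1-a}u)=\operatorname{div}\varphi/p$. For any $u'\in\mathcal H_{L_0}$ and all large $n$, (9) gives
$$|\mathbb E_{Q_n}[\operatorname{div}\varphi/p]|\le\|u'\|_{\mathcal H_{L_0}}\mathrm{KSD}(Q_n)+C\|u-u'\|_{\mathcal C_0^1}\mathbb E_{Q_n}w_q.$$
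By universality, the left side tends to zero. For every weak limit point $Q$, the Radon measure $Q/p$ therefore has zero distributional gradient. It is a multiple of Lebesgue measure, so $Q=P$. Hence $Q_n\to P$ weakly.

Finally, apply the portmanteau theorem to the nonnegative continuous functions $w_q$ and $h+C_0-c_0w_q$. The first gives $\liminf\mathbb E_{Q_n}w_q\ge\mathbb E_Pw_q$. Since $\mathbb E_{Q_n}h\to0=\mathbb E_Ph$, the second gives $\limsup\mathbb E_{Q_n}w_q\le\mathbb E_Pw_q$. ∎

### A.2 Proof of Proposition 3.1: No diffusion matrix suffices

The target has all moments. If control holds, Lemma 3.2(a) gives $h=\mathcal T_P^mv$ with $h\ge c>0$ outside a ball. As above, $|mv|\le Cw_{q+1}$. For large $R$, the zero-mean property and the divergence theorem yield
$$cP(|x|>R)\le-\int_{B_R}h\,dP\le CR^{d+q}\max_{|x|=R}p(x).$$
Take $R=3\cdot2^j$. This sphere is at distance at least $2^j$ from every component centre, so the right side is at most $C2^{j(d+q)}\exp(-4^j/2)$. The component centred at $2^{j+2}e_1$ makes the left side at least $c\exp(-2^{j+2})$. These bounds are incompatible for large $j$. ∎

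## Appendix B. The folded KSD

### B.1 Proof of Theorem 3.2: KSD–Wasserstein equivalence without dissipativity

Since $\rho$ is integrable, (6) gives $P\in\mathcal P_q$. The space $\mathcal H_k$ is the sum of $\mathbb Rw_q$, $w_q\mathcal H_\ell$ and the polynomials of degree at most $q$. Its elements satisfy
$$|f|+|\nabla f|\le C\|f\|_{\mathcal H_k}w_q.$$
Moreover, $\|1\|_{\mathcal H_k}\le1$, $\|w_q\|_{\mathcal H_k}\le1$ and $\|w_qg\|_{\mathcal H_k}\le\|g\|_{\mathcal H_\ell}$.

For $x\in B_1$,
$$r(x)w_q(Sx)=\frac1{\pi(x)}\cdot\frac{w_q(Sx)\pi(Sx)}{\rho(Sx)}\le C,\tag{10}$$
because $\pi$ has a positive minimum on $\overline B_1$. It also has a positive minimum on the support of $\phi$, so $|\mathcal Gu|\le C\|u\|_{\mathcal C_0^1}$. Therefore $\sqrt{\kappa(x,x)}\le Cw_q(x)$. Together with (4) and $\int\operatorname{div}(\phi u)=0$, this shows that $\kappa$ is a Stein kernel.

**Detection.** The kernel is continuous wherever neither argument lies on $\partial B_1$, which is a $P$-null set. Lemma 3.2(b) applies.

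**Control.** By (10), $\mathcal Fw_q\ge w_q-C$. Every probability measure $Q$ thus satisfies
$$\mathbb E_Qw_q\le C+\mathrm{KSD}(Q).\tag{11}$$
Let $\mathrm{KSD}(Q_n)\to0$. After discarding finitely many terms, we have $\sup_n\mathbb E_{Q_n}w_q<\infty$. Every $h\in\mathcal H_\kappa$ is then $Q_n$-integrable, and $\mathbb E_{Q_n}h\to0$.

Every subsequence has a further subsequence that converges vaguely to a subprobability measure $\mu$. It suffices to prove $Q_n\to_qP$ along such a subsequence.

For $u\in\mathcal H_\ell^d$, the function $\mathcal Gu$ is continuous with compact support, so $\int\mathcal Gu\,d\mu=0$. By universality, this extends to all $u\in\mathcal C_0^1$. Taking $u=\varphi\in\mathcal C_c^\infty(B_3)$ gives
$$\int\operatorname{div}\varphi\,\frac{d\mu}\pi=0.$$
Thus $\mu/\pi$ has zero distributional gradient on $B_3$. Consequently $\mu=c_1P$ on $B_3$ for some $c_1\ge0$, and in particular $\mu(\partial B_1)=0$.

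For $f\in\mathcal H_k$, the function $r\cdot f\circ S$ is bounded by (10), supported in $\overline B_1$, and continuous off $\partial B_1$. Vague convergence and (4) give
$$\mathbb E_{Q_n}f=\mathbb E_{Q_n}\mathcal Ff+\mathbb E_{Q_n}[r\cdot f\circ S]\longrightarrow c_1\mathbb E_P[r\cdot f\circ S]=c_1\mathbb E_Pf.$$
The choice $f=1$ shows that $c_1=1$. The choice $f=w_q$ shows that the masses of $w_qQ_n$ converge to that of $w_qP$. The choices $f=w_qg$ with $g\in\mathcal H_\ell$ give $w_qQ_n\to w_qP$ vaguely, because $\mathcal H_\ell$ is dense in $\mathcal C_0$. Vague convergence together with convergence of masses is weak convergence. ∎

### B.2 Proof of Proposition 3.2: The folded KSD is a Langevin KSD

Write $x=t\theta$ with $|\theta|=1$, and $S(t\theta)=\sigma(t)\theta$. Put $\sigma(t)=\infty$ for $t\ge1$, and define
$$I(t,\theta)=\int_t^\infty(f\pi)(z\theta)\,z^{d-1}\,dz,\qquad I(\infty,\theta)=0.$$
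By (8), this integral converges uniformly in $\theta$ and is bounded by $C\|f\|_{\mathcal H_k}$. We have
$$U_f(t\theta)=\theta\,t^{1-d}\{I(\sigma(t),\theta)-I(t,\theta)\}.$$
This formula, with the defining formula near the origin, shows that $U_f$ is continuous and that $f\mapsto U_f(x)$ is bounded for each $x$. The fields $v$ therefore form an RKHS.

The expression in braces is locally absolutely continuous in $t$ and vanishes at $t=0$. Since $J=\sigma'(\sigma/t)^{d-1}$, its derivative is $t^{d-1}(\pi\mathcal Ff)(t\theta)$ for $t\ne1$. Integration by parts along rays gives $\operatorname{div}U_f=\pi\mathcal Ff$ in distributions.

Under the stronger hypothesis, $|f\pi|+|\nabla(f\pi)|=O(|x|^{-d-2})$. Hence $I$ is $\mathcal C^1$, with $I=O(t^{-2})$ and $\nabla_\theta I=O(t^{-1})$ at infinity. As $t\uparrow1$, we also have $\partial_t[I(\sigma(t),\theta)]=O(\sigma'\sigma^{-3})\to0$, because $\sigma'\sim2\sigma\log^2\sigma$.

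So $I(\sigma(t),\theta)$ and its first derivatives tend to zero uniformly at the unit sphere, and $U_f$ is $\mathcal C^1$ across it. Near the origin, the defining formula shows that $U_f\in\mathcal C^1$. Finally, $|U_f|=O(|x|^{-d-1})$ is Lebesgue integrable, so $v\in L^1(P)$. ∎

## Appendix C. Proof of Theorem 3.3: Envelope dichotomy

Corollary 3.2 gives (a)⇒(c), with $Z_\pi(x)=\{x,Sx\}$ on $B_1$ and $Z_\pi(x)=\{x\}$ elsewhere. The implication (c)⇒(b) is immediate. The remaining claims rest on the following identity, in which densities are identified with measures.

**Lemma C.1 (Modifying the target).** *Fix a query rule. Let $\pi,\pi'\in\mathcal D_q(\psi)$ agree outside a closed set $F$. Let $E$ be a Borel set such that $Z_\pi(x)\cap F=\emptyset$ for all $x\notin E$. Then*
$$\|1_E\pi'\|_{\kappa_{\pi'}}=\|1_E\pi\|_{\kappa_\pi}\le\int_E\sqrt{\kappa_\pi(x,x)}\,\pi(x)\,dx.$$

*Proof.* The densities agree on $E^c$, and the kernels agree on $E^c\times E^c$. Each density has zero embedding under its own kernel. Hence
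$$\|1_E\pi'\|_{\kappa_{\pi'}}=\|1_{E^c}\pi'\|_{\kappa_{\pi'}}=\|1_{E^c}\pi\|_{\kappa_\pi}=\|1_E\pi\|_{\kappa_\pi}.$$
The upper bound is the triangle inequality. ∎

### C.1 The envelope must have a finite moment

Suppose that $\int w_q\psi=\infty$, and fix any query rule. Choose a smooth positive $\pi_0\le\min(\psi,e^{-|x|^2})$. We construct densities $\pi_n=\pi_{n-1}+\beta_n\in\mathcal D_q(\psi)$, with $\beta_n\in\mathcal C_c^\infty$, and finitely supported measures $\mu_n$.

At step $n$, choose $R_n\ge n$ such that $B_{R_n}$ contains the supports of $\beta_1,\dots,\beta_{n-1}$. Require it also to contain $Z_{\pi_j}(x)$ for every $j<n$ and every atom $x$ of $\mu_j$. We take the radii $R_n$ increasing.

The sets
$$E(R)=\Big\{x:\max_{z\in Z_{\pi_{n-1}}(x)}|z|\ge R\Big\}$$
decrease to the empty set as $R\to\infty$. By dominated convergence, we can choose $R\ge R_n$ such that $E=E(R)$ satisfies
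$$\int_E\Big(1+\sqrt{\kappa_{\pi_{n-1}}(x,x)}\Big)\pi_{n-1}(x)\,dx\le4^{-n}.$$
Since $\int_{|x|>R}w_q\psi=\infty$, there is $\beta_n\in\mathcal C_c^\infty(\{|x|>R\})$ with
$$0\le\beta_n\le\psi,\qquad\int w_q\beta_n=2^{-n}.$$
Its support lies in $E$, because $x\in Z_{\pi_{n-1}}(x)$.

Put $\tilde\mu_n=2^{n-1}1_E\pi_n$. Its mass is at most $2^{n-1}(4^{-n}+2^{-n})\le1$. Lemma C.1, with $F=\operatorname{supp}\beta_n$, and the choice of $\beta_n$ give
$$\|\tilde\mu_n\|_{\kappa_{\pi_n}}\le2^{-n-1},\qquad\int_{|x|\ge n}w_q\,d\tilde\mu_n\ge\tfrac12.$$
Draw independent points from the normalization of $\tilde\mu_n$, and apply the strong law of large numbers in the separable Hilbert space $\mathcal H_{\kappa_{\pi_n}}\oplus\mathbb R$. This yields a finitely supported $\mu_n$ of the same mass with
$$\|\mu_n\|_{\kappa_{\pi_n}}\le2^{-n},\qquad\int_{|x|\ge n}w_q\,d\mu_n\ge\tfrac14.$$
This completes step $n$.

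Let $\pi=\pi_0+\sum_n\beta_n$. The bumps have disjoint supports that escape to infinity. Thus $\pi$ is smooth, $\pi\le2\psi$, and $\int w_q\pi=\int w_q\pi_0+1$. Hence $\pi\in\mathcal D_q(\psi)$.

The density $\pi$ agrees with $\pi_n$ on $B_{R_{n+1}}$, which contains $Z_{\pi_n}(x)$ for every atom $x$ of $\mu_n$. Therefore
$$\|\mu_n\|_{\kappa_\pi}=\|\mu_n\|_{\kappa_{\pi_n}}\to0.$$
By Lemma 3.1, control fails for $\pi$. This proves (b)⇒(a).

### C.2 One point never suffices

Fix a one-point rule, so that $Z_\pi(x)=\{x\}$. Choose $\pi_*\in\mathcal D_q(\psi)$ and put $\pi_0=\pi_*/w_1$. If the rule fails to detect convergence for $\pi_0$, we are done. Otherwise, Lemma 3.2(b) gives $\sqrt{\kappa_{\pi_0}(x,x)}\le Cw_q(x)$.

Let $F_n$ be the closed unit ball centred at $3ne_1$. Choose a smooth $0\le\chi_n\le1$, supported in $F_n$, such that $\int w_q\chi_n\pi_*\ge\frac12\int_{F_n}w_q\pi_*$. Define
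$$\pi_n=\pi_0+\chi_n\pi_*,\qquad\pi=\pi_0+\sum_n\chi_n\pi_*.$$
All these densities belong to $\mathcal D_q(\psi)$, and $\pi=\pi_n$ on a neighbourhood of $F_n$. Apply Lemma C.1 to $\pi_0$ and $\pi_n$ with $E=F=F_n$. Since $w_1\ge n$ on $F_n$, we obtain
$$\|1_{F_n}\pi\|_{\kappa_\pi}=\|1_{F_n}\pi_n\|_{\kappa_{\pi_n}}\le C\int_{F_n}w_q\pi_0\le\frac Cn\int_{F_n}w_q\pi_*\le\frac{2C}n\int_{F_n}w_q\pi.$$
Lemma 3.1 applies to $\mu_n=1_{F_n}\pi/\int_{F_n}w_q\pi$, so control fails for $\pi$. ∎

## Appendix D. Proof of Theorem 3.4: Folded KSD bounds

Write $\varepsilon=\mathrm{KSD}(Q)$. Fix a probability density $\eta\in\mathcal C_c^\infty(B_1)$, and let $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$. We first solve the divergence equation by an elementary variant of the construction of Bogovskii (1979).

**Lemma D.1 (Local Stein equation).** *If $G\in H^s$ is supported in $\overline B_2$ and $\int G=0$, then $|\mathbb E_Q[G/\pi]|\le C\|G\|_{H^s}\varepsilon$.*

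*Proof.* Put
$$U(x)=\int\!\!\int_0^1z\,\{\eta(z)G(x-tz)-G(z)\eta(x-tz)\}\,dt\,dz.$$
For $g\in\mathcal C^1$, we have $\operatorname{div}_x\int_0^1z\,g(x-tz)\,dt=g(x)-g(x-z)$. Hence
$$\operatorname{div}U=(G-G*\eta)-\Big(\eta\int G-G*\eta\Big)=G.$$
The field $U$ is supported in $\overline B_3$, so $\mathcal GU=G/\pi$. Minkowski's inequality gives
$$\|U\|_{H^s}\le\|G\|_{H^s}+2\|G\|_{L^1}\|\eta\|_{H^s}\le C\|G\|_{H^s}.\qquad∎$$

For $f\in\mathcal H_k$, let $\bar f=f-\mathbb E_Pf$. Then $\|\bar f\|_{\mathcal H_k}\le C\|f\|_{\mathcal H_k}$. Define $G_f=J\cdot(\bar f\pi)\circ S$ on $B_1$, extended by zero. We have $\int G_f=0$ and $\bar f=\mathcal F\bar f+G_f/\pi$. Therefore
$$|\mathbb E_Qf-\mathbb E_Pf|\le C\|f\|_{\mathcal H_k}\varepsilon+|\mathbb E_Q[G_f/\pi]|.\tag{12}$$

On $B_1$ we have $(1-|x|^2)^{-1}=1+\log\lambda(x)\le\lambda(x)\le Cw_1(Sx)$. Each derivative of $S$ and $J$ is thus bounded by a constant times a power of $w_1(Sx)$.

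Suppose that $\pi$ decays rapidly to order $j$, and that $f\in\mathcal C^j$ has polynomially bounded derivatives up to that order. The chain rule shows that the derivatives of $G_f$ up to order $j$ tend to zero at $\partial B_1$. Hence $G_f\in\mathcal C_c^j$. For $j=1$, the same computation gives
$$\|G_f\|_\infty+\|\nabla G_f\|_\infty\le C\sup\frac{|f|+|\nabla f|}{w_q}.\tag{13}$$

**Part (a).** Here $G_f\in\mathcal C_c^{\lceil s\rceil}\subset H^s$. Combine (12) with Lemma D.1.

**Part (b).** If $\varepsilon>1$, then (11) gives $W_q^q\le C\varepsilon$. If $\varepsilon=0$, then $Q=P$ by Theorem 3.2. Assume $0<\varepsilon\le1$, so that $\mathbb E_Qw_q\le C$. Set
$$\delta=\varepsilon^{1/s},\qquad\Delta(g)=\Big|\int w_qg\,d(Q-P)\Big|.$$

*Compactly supported test functions.* Let $|g|\le1$ be 2-Lipschitz and supported in $\overline B_{2R}$, where $R\ge1$. Put $f=w_q(g*\eta_\delta)$. Then $|f-w_qg|\le2\delta w_q$ and $|f|+|\nabla f|\le Cw_q$. Plancherel's theorem gives
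$$\|f\|_{\mathcal H_k}\le C\|g*\eta_\delta\|_{H^s}\le C\delta^{1-s}\|g\|_{H^1}\le C\delta^{1-s}R^{d/2}.$$
Similarly, (13) gives
$$\|G_f*\eta_\delta\|_{H^s}\le C\delta^{1-s},\qquad|G_f-G_f*\eta_\delta|\le C\delta\,1_{\overline B_2}.$$
Apply Lemma D.1 to $G_f*\eta_\delta$ and substitute into (12). Since $\delta^{1-s}\varepsilon=\delta$, we obtain
$$\Delta(g)\le CR^{d/2}\delta.$$
The same argument with $f=w_q$ gives $\Delta(1)\le C\delta$.

*General test functions.* Let $|g|\le1$ be 1-Lipschitz, and let $\chi(x)=\min\{1,(2-|x|/R)_+\}$. For every $N$,
$$\begin{aligned}\Delta(g)&\le\Delta(\chi g)+\int w_q(1-\chi)\,d(Q+P)\\&\le\Delta(\chi g)+\Delta(\chi)+\Delta(1)+2\int_{|x|>R}w_q\,dP\\&\le CR^{d/2}\delta+C_NR^{-N}.\end{aligned}$$
Choosing $R=\delta^{-1/N}$ yields
$$\Delta(g)\le C_N\,\varepsilon^{(1-d/(2N))/s}.\tag{14}$$

*Passing to $W_q$.* The homeomorphism $\Gamma(x)=|x|^{q-1}x$ satisfies
$$\langle\Gamma x-\Gamma y,x-y\rangle\ge\tfrac12(|x|^{q-1}+|y|^{q-1})|x-y|^2\ge2^{-q}|x-y|^{q+1}.$$
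Hence $|x-y|^q\le2^q|\Gamma x-\Gamma y|$. Kantorovich–Rubinstein duality for the images of $P$ and $Q$ under $\Gamma$ gives
$$W_q(P,Q)^q\le2^q\sup_h\Delta\big((h\circ\Gamma)/w_q\big),$$
where $h$ ranges over the 1-Lipschitz functions with $h(0)=0$. Each function $(h\circ\Gamma)/w_q$ is bounded by one and is $2q$-Lipschitz. Apply (14) with $N$ large enough that $(1-d/(2N))/s\ge q\gamma$. ∎
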